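# Probabilistic Graph-Walking Program Mining Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-walking programs describe how one vertex set is connected to another through the features of the vertices in between. We show that once their instructions may be probabilistic, no algorithm can tell whether the best success probability is 1 or nearly 0. This holds on two-coloured graphs, and also when all but a constant number of vertices have unique features. With one colour, the best success probability can be computed to any precision.

## 1 Introduction

A relationship between two groups of records in a graph database can be explained by a list of directions leading from one group to the other. Belcak and Wattenhofer [1] formalised such lists as graph-walking programs, gave algorithms for mining deterministic ones, and proposed probabilistic programs as the next step. We ask how far mining can follow that step.

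To see what coins add, take a featureless graph with two components: a directed 2-cycle, and $K_{2,2}$ with edges in both directions. An agent starts on one side of each (the set $S$) and should finish on its starting side of $K_{2,2}$ only (the set $T$). No deterministic program can tell the components apart. Now let the agent decline each vertex with probability $k^{-2}$, for $2k^3$ steps. One refusal removes it from the cycle, while two simultaneous refusals are needed to remove it from $K_{2,2}$. Its success probability tends to 1.

Informally, our questions are: "Can $S$ be steered onto $T$ reliably?" and "When may a miner stop looking?" For deterministic programs, searching the subsets of the $n$ vertices answers both, and lengths below $2^n$ suffice.

Probabilistic programs are not defined in [1], so we take the direct reading. An instruction maps features to $[0,1]$ instead of $\{0,1\}$, and the agent enters each out-neighbour of its current set independently with the stated probability. (Sharing one coin among equal features would only give a mixture of deterministic programs.) The *value* of $(G,S,T)$ is the supremum, over programs, of the probability of finishing exactly at $T$.

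The difficulty in proving a lower bound is that the graph has no randomness of its own. The program chooses every probability and may switch the coins off. Nor can the graph insist that exactly one of two branches be taken: for fixed later coins, if two sets each lead to $T$, then so does their union. We therefore encode a computation in the probabilities that the program chooses, and arrange that an error costs at least as much as it gains.

We obtain three results.

1. With two colours and $|S|=|T|=1$, value 1 cannot be distinguished from value at most $\varepsilon$. No computable bound exists on the length of good programs.
2. With one colour, the value is computable to any precision, so the first result is optimal in the number of colours.
3. Coins are useless if all features are distinct, but 42 vertices with repeated features already make the value impossible to approximate.

After related work (Section 2), we prove the first two results for colour programs (Section 3) and the third for totally-ordered-set, or toset, programs (Section 4).

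## 2 Related Work

Our problem draws on two areas: probabilistic automata, and connectivity in unreliable networks.

Emptiness of probabilistic automata is undecidable [10], as is the value 1 problem [7]. Their value cannot be approximated [3, 8]. A graph with a finite instruction set is a very special probabilistic automaton, whose states are vertex sets and whose letters act by random union-preserving maps. The general lower bounds say nothing about this subclass. Theorem 3 strengthens the inapproximability theorem to it, and its negative case holds even against arbitrary real probabilities.

Closest to our setting, Fijalkow et al. [5] study numberless automata, in which only the supports of transitions are given. They show that "every instantiation has value 1" and "no instantiation has value 1" are recursively inseparable. Their probabilities are fixed once, and a transition still selects exactly one successor. Ours change at every step and cannot enforce an exclusive choice.

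A probabilistic program is an oriented site percolation [4] with controlled parameters. Colcombet et al. [2] solve a different control problem, for populations of agents, by deciding whether the maximum flow along a word of capacities is unbounded. Our reduction instead compares the minimum cuts of two networks built along the same word.

We borrow two devices. Making a wire reliable by parallel copies goes back to Moore and Shannon [9]. Amplifying a ratio of two small probabilities by repeated trials goes back to Freivalds [6] and is used in [3, 7].

## 3 Probabilistic Colour Programs

As in [1], we work on simple directed graphs with featureless edges. We call the feature vector of a vertex its *colour*.

### 3.1 Preliminaries

An instance is a coloured graph $G$ on $n$ vertices with non-empty vertex sets $S,T$. Write $N_o$ for the out-neighbourhood.

**Definition 1 (Probabilistic Programs).** A *program* is a sequence $p=p_1\cdots p_\ell$ of maps from colours to $[0,1]$. It is a *colour program* if each $p_i$ is non-zero on at most one colour.

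**Definition 2 (Endpoints and Value).** A vertex of colour $c$ is *open* at step $i$ with probability $p_i(c)$, independently for all vertices and steps. Put $E^0=S$, and let $E^i$ consist of the vertices of $N_o(E^{i-1})$ that are open at step $i$. These vertices are *occupied*. The program *succeeds* if $E^\ell=T$. The *value* is the supremum of the success probabilities of all programs.

For $|T|=1$, the exactness and feasibility conditions of [1] both coincide with success.

A *simple probabilistic automaton* $\mathcal P$ has states $1,\dots,h$, initial state 1, an accepting set $F$, and two maps $f_a,g_a$ on states for each letter $a$. On reading $a$ it applies one of the two, chosen by a fair coin. Let $M_a$ be the resulting stochastic matrix. Call $\mathcal P$ *positive* if it accepts some non-empty word with probability greater than $1/2$.

We use two published results. It is undecidable whether a simple probabilistic automaton is positive ([10]; in this form, [7]). The first-order theory of the ordered field of reals is decidable (Tarski [11]).

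**Definition 3 (Noisy Automaton).** A *noisy automaton* $\mathcal A$ is a nondeterministic automaton whose initial state $s$ is its only final state. Each transition is *safe* or *noisy*, and parallel transitions are allowed. Given a word $w$ and $\rho\in[0,1]^{|w|}$, each noisy transition is available at position $i$ with probability $\rho_i$, all independently. Safe transitions are always available. We write $\mathcal A(w,\rho)$ for the probability that $w$ has an accepting run of available transitions.

### 3.2 Noisy Automaton Comparison

Fix the alphabet $\Gamma=\{0,1,\nu,\#\}$. Let $\mathcal B$ be the noisy automaton with states $s,r$ and nine transitions:

- safe loops labelled $0,1,\nu$ at both states;
- two parallel noisy transitions $s\to r$ labelled $\nu$;
- a safe transition $r\to s$ labelled $\#$.

**Lemma 1 (Comparison).** From $\mathcal P$ one can compute a regular language $\mathcal L\subseteq\{0,1,\nu\}^*\#$ and a noisy automaton $\mathcal A$ over $\Gamma$ with four noisy transitions, all labelled $\nu$, with these properties.

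1. If $\mathcal P$ is positive, then for every $\theta\in(0,1)$ some $w\in\mathcal L^*$ has $\mathcal A(w,\frac12)>1-\theta$ and $\mathcal B(w,\frac12)<\theta$.
2. Otherwise, $\mathcal A(w,\rho)\le\mathcal B(w,\rho)$ for all $w\in\mathcal L^*$ and all $\rho$.

*Proof.* We first use a larger alphabet. The states are $s,r,u_1,\dots,u_h,v_1,\dots,v_h$. The letter $\mathsf{shift}$ has safe transitions $s\to s$, $r\to r$ and $v_j\to u_j$ for all $j$. The letter $\#$ has only the safe transition $r\to s$. The other letters are *draws*. Each draw has a safe loop at every state, and the noisy transitions below.

| Draw | Noisy transitions |
|---|---|
| $\mathsf{start}(a)$ | $s\to v_{f_a(1)}$, $\ s\to v_{g_a(1)}$, $\ s\to r$ |
| $\mathsf{move}(a,j)$ | $s\to v_{f_a(j)}$, $\ s\to v_{g_a(j)}$, and $u_j\to r$ twice |
| $\mathsf{stop}(j)$ | $u_j\to r$ twice, and also $s\to r$ twice if $j\in F$ |

A *trial* for a non-empty word $a_1\cdots a_m$ is a word
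$$W_0\ \mathsf{shift}\ W_1\ \mathsf{shift}\cdots\mathsf{shift}\ W_m\ \#.$$
Here $W_0$ is any string of letters $\mathsf{start}(a_1)$, each $W_t$ with $0<t<m$ is any string of letters $\mathsf{move}(a_{t+1},\cdot)$, and $W_m$ is any string of letters $\mathsf{stop}(\cdot)$. The trials form a regular language.

To pass to $\Gamma$, give $\mathsf{shift}$ and the draws distinct binary codes $\langle\sigma\rangle$ of equal length. Encode $\mathsf{shift}$ by its code, a draw $\sigma$ by $\langle\sigma\rangle\nu\langle\sigma\rangle$, and $\#$ by itself. Let $\mathcal L$ consist of the encoded trials.

Replace each safe transition by a fresh safe path reading its encoding. Add noisy $\nu$-transitions $\mathrm{in}_k\to\mathrm{out}_k$ for $1\le k\le4$. Replace the $k$-th noisy transition $y\to z$ of a draw $\sigma$ by fresh safe paths from $y$ to $\mathrm{in}_k$ and from $\mathrm{out}_k$ to $z$, both reading $\langle\sigma\rangle$. This gives $\mathcal A$. Its runs on encoded words correspond exactly to the original runs.

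After $\#$, either automaton can only be in $s$, so acceptance probabilities multiply over trials. Consider one trial. By continuity, assume all $\rho_i<1$. Give a draw the *weight* $-\ln(1-\rho_i)$, where $i$ is the position of its $\nu$. Noisy transitions of total weight $x$ are then all unavailable with probability $e^{-x}$.

Let $x_t(j)$ be the total weight of the draws of index $j$ in $W_t$, counting $\mathsf{start}$ as index 1. Regard $x_t$ as a row vector, put $y_t=x_{t-1}M_{a_t}$, and write $|\cdot|$ for the $\ell_1$-norm. Then $\mathcal B$ fails with probability exactly $e^{-X_B}$, where
$$X_B=2\sum_{t=0}^m|x_t|.$$

The automaton $\mathcal A$ can reach $r$ directly from $s$, through transitions of total weight $|x_0|+2\sum_{j\in F}x_m(j)$. It has one further route for each $1\le t\le m$ and each $j$. This route enters $v_j$ during $W_{t-1}$, with total weight $2y_t(j)$, and leaves $u_j$ during $W_t$, with total weight $2x_t(j)$. Its failure probability lies between $e^{-2\min(x_t(j),y_t(j))}$ and twice that number.

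The routes use disjoint coins. Hence $\mathcal A$ fails with probability between $e^{-X_A}$ and $2^{hm}e^{-X_A}$, where
$$X_A=|x_0|+2\sum_{j\in F}x_m(j)+2\sum_{t=1}^m\sum_j\min(x_t(j),y_t(j)).$$

Put $\Delta=\sum_{t=1}^m|x_t-y_t|$. The identities $2\min(x,y)=x+y-|x-y|$ and $|y_t|=|x_{t-1}|$ give
$$X_A-X_B=\sum_{j\in F}x_m(j)-\sum_{j\notin F}x_m(j)-\Delta .$$
Stochastic matrices do not increase the $\ell_1$-norm of a row vector, so $|x_m-x_0M_{a_1}\cdots M_{a_m}|\le\Delta$. If $\mathcal P$ accepts $a_1\cdots a_m$ with probability $\pi$, it follows that
$$X_A-X_B\le |x_0|(2\pi-1),\qquad\text{with equality if }\Delta=0. \tag{1}$$

We can now prove both items.

1. Take a word with $\pi>1/2$ and let $\rho\equiv\frac12$. Choose $|x_0|=k2^m\ln2$ and $x_t=y_t$ for all $t\ge1$. All entries are integer multiples of $\ln 2$, so some trial realises them. Put $\beta=e^{-X_B}$. By (1), $\mathcal A$ fails this trial with probability $o(\beta)$ as $k\to\infty$. Repeat the trial $\lceil\beta^{-1}\ln(2/\theta)\rceil$ times. Then $\mathcal B$ accepts with probability at most $\theta/2$, and $\mathcal A$ with probability $1-o(1)$.
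2. By (1), $X_A\le X_B$ in every trial. So $\mathcal A$ is at least as likely as $\mathcal B$ to fail it. ∎

### 3.3 Two Colours

We turn $\mathcal A$ into a component that must reach the target, and $\mathcal B$ into one that must be vacated. A third component, the guard, stays occupied if the program departs from the intended format.

**Spellings.** Use the colours $\circ$ and $\bullet$, and add an end letter $\dashv$ to $\Gamma$. Give the five letters distinct codes $\kappa(\gamma)\in\{\circ\circ,\bullet\bullet\}^3$. The *spelling* of $\gamma\ne\nu$ is $\kappa(\gamma){\bullet\bullet}$. The spellings of $\nu$ are $\kappa(\nu)(\circ\circ)^k{\bullet\bullet}$ for $k\ge1$, and we call the middle $2k$ positions *cycle steps*.

A colour word is *legal* if it spells $w{\dashv}$ for some $w\in\mathcal L^*$. Legal words form a regular language and consist of monochromatic pairs. Since spellings form a prefix code, no legal word is a proper prefix of another.

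**Graphs of the automata.** In each of $\mathcal A$ and $\mathcal B$, add a safe $\dashv$-transition from $s$ to a new end state. Make every state a $\bullet$-vertex. Replace each transition $y\to z$ by a path with fresh inner vertices, whose colours after $y$ form the shortest spelling of its label.

For the label $\nu$, add a back edge that turns the two $\circ$-vertices after $\kappa(\nu)$ into a 2-cycle. These two vertices are *fragile* if the transition is noisy. Walks from $s$ that follow a given spelling of a word now correspond to runs on that word.

**The guard.** Take a complete deterministic automaton for the legal words that also tracks the parity of the length, so that it has no loops. The guard has a vertex $(x,c)$ of colour $c$ for each non-accepting state $x$ and each colour $c$. There is an edge $(x,c)\to(x',c')$ when reading $c'$ takes $x$ to $x'$. The start vertex is the initial state paired with $\bullet$. A colour word labels a walk from it exactly when the word has no legal prefix.

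**Assembly.** To *thicken* a graph $K$-fold, replace each non-fragile vertex by a *bundle* of $K$ copies of the same colour, and join all copies of the ends of each edge. A bundle behaves like one vertex that is open when any of its copies is.

Let $G_A$ be the graph of $\mathcal A$ thickened 2-fold, except that its end state remains a single vertex $t$. Let $K$ be the number of vertices of $G_A$. Let $H$ be the disjoint union of the graph of $\mathcal B$ and the guard, thickened $K$-fold, and let $C$ be its number of bundles.

Given a rational $\varepsilon\in(0,1)$, choose $N$ with $(1-\varepsilon^{C+1}/2)^N\le\varepsilon$. The graph $G$ consists of $G_A$, $N$ copies of $H$, and a $\bullet$-coloured root with edges to all out-neighbours of the start bundles. Put $S=\{\text{root}\}$ and $T=\{t\}$.

**Theorem 1.** For every rational $\varepsilon\in(0,1)$, no algorithm distinguishes the following cases for two-coloured instances with $|S|=|T|=1$.

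1. Colour programs succeed with probability arbitrarily close to 1.
2. Every program succeeds with probability at most $\varepsilon$.

*Proof.* We show that $G$ is in the first case if $\mathcal P$ is positive, and in the second otherwise.

*Case 1.* Take $w$ from Lemma 1. Follow the spelling of $w{\dashv}$ with $2k$ cycle steps for each $\nu$. Give the named colour probability $2^{-1/(2k)}$ at cycle steps and probability 1 elsewhere. The fragile vertices of each noisy transition can then be traversed with probability exactly $1/2$, independently for all transitions and positions.

A bundle of the named colour is closed at a cycle step with probability $O(k^{-2})$. For fixed $w$, the probability that this ever happens is $O(1/k)$. The guards end empty because the word is legal. The success probability is therefore at least $(1-\theta)^{N+1}-O(1/k)$.

*Case 2.* Let $p$ be any program of length $\ell\ge1$. Let $a=\Pr[t\in E^\ell]$, and let $b$ be the probability that $E^\ell$ meets a given copy of $H$. The success probability is at most $a(1-b)^N$. By the choice of $N$, it suffices to prove
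$$b\ge a^{C+1}/2. \tag{2}$$

Let $c_i$ be a colour maximising $p_i$, and let $\bar c_i$ be the other colour. Let $\Omega$ be the event that, at every step $i$, all bundles of colour $c_i$ in the given copy of $H$ are open. Reaching $t$ requires an open vertex of $G_A$ at every step, so
$$a\le\prod_i\bigl(1-(1-p_i(c_i))^K\bigr),\qquad\text{and hence}\qquad\Pr[\Omega]\ge a^C .$$
If $c_1\cdots c_\ell$ has no legal prefix, then $\Omega$ leaves the guard occupied and (2) follows. Otherwise let $c_1\cdots c_\tau$ be the legal prefix, spelling $w{\dashv}$, and put
$$e=1-\prod_{i\le\tau}(1-p_i(\bar c_i))^K .$$

For $i\le\tau$, change $c_i$ to $\bar c_i$. The resulting word has no legal prefix: such a prefix would have to end before the broken pair, and so be a proper prefix of $c_1\cdots c_\tau$. The word therefore labels a walk of length $\ell$ in the guard. Let $Q_i$ be the bundle that this walk visits at step $i$.

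The events "$Q_i$ is open at step $i$" are independent of one another and of $\Omega$. Any one of them, together with $\Omega$, leaves the guard occupied. Thus $b\ge a^Ce$.

With probability at least $1-e$, no vertex of $G_A$ of colour $\bar c_i$ is open at any step $i\le\tau$. Every open walk of length $\tau$ from the root into $G_A$ then spells $w{\dashv}$ and ends at $t$, which has no out-edges. If $\tau<\ell$, this gives $a\le e$ and proves (2).

If $\tau=\ell$, assign to each $\nu$ in $w$ the product of $p_i(\circ)$ over its cycle steps, and let $\rho$ consist of these numbers. Then $a\le e+\mathcal A(w,\rho)$. The fragile coins are independent of $\Omega$, so Lemma 1 gives
$$b\ge a^C\mathcal B(w,\rho)\ge a^C\mathcal A(w,\rho).$$
Adding this to $b\ge a^Ce$ proves (2). ∎

**Corollary 1 (No Length Bound).** For no computable function $f$ does every $n$-vertex instance in case 1 have a program of length at most $f(n)$ that succeeds with probability greater than $\varepsilon$.

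*Proof.* For each length, the success probability is an explicit polynomial in the numbers $p_i(c)$. Applying Tarski's procedure to all lengths up to $f(n)$ would distinguish the two cases. ∎

### 3.4 One Colour

With one colour, a program is a sequence of closing probabilities $q_i=1-p_i$. The opening example shows that long programs still matter. Our strategy is to cut a program into boundedly many stretches, summarise each by a vector of probabilities, and reproduce that vector with a short stretch.

We compose relations from left to right. Compute $d\ge1$ such that the $d$-th power $J$ of the edge relation satisfies $J^2=J$. A *block* is $d$ consecutive steps, and a *stretch* is a possibly empty sequence of blocks. A block is *noiseless* if all its $q_i$ are 0.

For a program $I$, let $R(I)$ be the random relation of pairs joined by a walk of length $|I|$ that enters an open vertex at every step. For a stretch $I$, let $\hat I$ be $I$ with a noiseless block added on each side. Its relation is $\hat R(I)=JR(I)J\subseteq J$.

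**Definition 4 (Classes and Survival).** A *class* is an equivalence class of "$uJv$ and $vJu$" on the vertices with $vJv$. Classes are partially ordered by $J$. A class $X$ *survives* a stretch $I$ if $X\times X\subseteq\hat R(I)$, and *dies* otherwise. Let $z(I)$ be the vector of survival probabilities.

Since $J=J^{n+1}$, whenever $uJv$ we have $uJxJv$ for some $x$ in a class. Survival of $X$ depends only on the coins along walks from $X$ to $X$ of length $|\hat I|$. If such walks for two classes met at the same step, splicing them would show that the classes are equal. So distinct classes depend on disjoint sets of coins.

**Lemma 2 (Shortening).** Given $G$ and rationals $\mu>0$ and $\theta\in(0,1)$, one can compute $L$ with the following property. For every stretch $I$ with $\sum q_i^n\le\mu$, some stretch $I'$ of length at most $L$ has $\|z(I)-z(I')\|_\infty\le\theta$.

*Proof.* Put $\gamma=\theta/(n+5)$. A class that dies in a substretch dies in $I$. If $I$ consists of $I_1$, a block in which no vertex is closed, and $I_2$, then $\hat R(I)=\hat R(I_1)\hat R(I_2)$. In that case a class survives $I$ exactly when it survives both parts. Hence a minimal substretch in which a class dies has a closed vertex in every block.

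Let $h_j$ be the largest $q_i$ in block $j$. This block has a closed vertex with probability at most $ndh_j$. Put $\delta=\gamma/(\mu(nd)^{n+1})$, and consider windows of $n+1$ consecutive blocks that all have $h_j\le\delta$. By the AM–GM inequality, the probability that some such window has a closed vertex in every block is at most
$$(nd)^{n+1}\sum_{h_j\le\delta}h_j^{n+1}\le\gamma .$$
At most $\mu\delta^{-n}$ blocks have $h_j>\delta$, so any $D=(n+1)(\lceil\mu\delta^{-n}\rceil+1)$ consecutive blocks contain such a window. Except with probability $\gamma$, every class that dies in $I$ therefore dies in a substretch of fewer than $D$ blocks.

Choose one such substretch for each dying class. Cut $I$ at every $D'$-th block boundary, with $D'=\lceil nD/\gamma\rceil$ and a uniformly random offset. Some chosen substretch is cut with probability at most $\gamma$. For some offset, $z(I)$ is thus within $2\gamma$ of the coordinatewise product of the survival vectors of the segments.

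These vectors lie in the set $\mathcal Z$ of survival vectors of stretches with at most $D'$ blocks, which has a computable first-order definition over the reals. Conversely, joining such stretches by noiseless blocks realises any product of vectors from $\mathcal Z$. It remains to bound the number of factors.

For each coordinate, keep $\lceil\gamma^{-2}\rceil$ factors in which it is below $1-\gamma$, or all of them if there are fewer. A coordinate that fills this quota is at most $\gamma$, however the other factors are replaced. Let $\mathcal X$ be the set of remaining coordinates.

On $\mathcal X$, every unkept factor $z$ is at least $1-\gamma$. Any product of such factors lies between $e^{-\sigma/(1-\gamma)}$ and $e^{-\sigma}$, where $\sigma=\sum(1-z)$, and so is within $\gamma$ of $e^{-\sigma}$. By Carathéodory's theorem for cones, on $\mathcal X$ we can write
$$\sigma=\sum_{j=1}^n\lambda_j(1-z_j),\qquad\lambda_j\ge0,\quad z_j\in\mathcal Z,\quad z_j\ge1-\gamma. \tag{3}$$

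For each possible $\mathcal X$, partition $[0,\infty)^{\mathcal X}$ into finitely many rational boxes on which every coordinate of $e^{-\sigma}$ varies by at most $\gamma$. Tarski's procedure decides which boxes contain a point of the form (3). By trying $\Lambda=1,2,\dots$, it also finds $\Lambda$ such that each of these boxes contains such a point with all $\lambda_j\le\Lambda$.

Take this point in the box of $\sigma$, and replace the unkept factors by $\lfloor\lambda_j\rfloor$ copies of each of its $z_j$. The two exponential approximations, the box and the rounding change the product by at most $2\gamma+\gamma+n\gamma$. The total error is at most $\theta$, and at most $n\lceil\gamma^{-2}\rceil+n\Lambda$ factors remain. ∎

Survival alone does not determine $\hat R(I)$, so we introduce a relation that it does determine. Let $R^-(I)\subseteq\hat R(I)$ consist of the pairs $(u,v)$ with $uJxJv$ for some $x$ in a surviving class.

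Consider a program
$$P_0\,\hat I_1\,P_1\cdots\hat I_m\,P_m, \tag{4}$$
where all parts except possibly $P_0$ are stretches. Its relation is $R(P_0)\hat R(I_1)\cdots R(P_m)$. Its *simplified relation* has $R^-$ in place of each $\hat R$. Let $Z_k$ be $J$ times the part of the product after $\hat R(I_k)$, and let $Z_k^-$ be its simplified version.

**Definition 5 (Hurting).** The stretch $I_k$ *hurts* $Z\in\{Z_k,Z_k^-\}$ if, for some vertex $y$, a maximal member of $\{Y: Y\,Z\,y\}$ dies in $I_k$. Here $Y$ ranges over classes.

By maximality, such a class $Y$ is not related to $y$ by $\hat R(I_k)Z$. So hurting implies $\hat R(I_k)Z\subsetneq Z$.

**Lemma 3 (Simplification).** Suppose that $\Pr[I_k\text{ hurts }Z_k]\le\eta$ for all $k$, or that $\Pr[I_k\text{ hurts }Z_k^-]\le\eta$ for all $k$. Then the relation of (4) differs from its simplified relation with probability at most $n^2\eta$.

*Proof.* Replace $\hat R$ by $R^-$ one factor at a time. Work from left to right under the first hypothesis, and from right to left under the second. The replacement at $k$ turns $W_k\hat R(I_k)Z$ into $W_kR^-(I_k)Z$, where $W_k$ is the current prefix times $J$, and $Z$ is the relation in the hypothesis.

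Suppose this removes a pair $(x,y)$. The set of classes $F_k=\{X:x\,W_k\,X\}$ is upward closed, and $U=\{Y:Y\,Z\,y\}$ is downward closed. No class in $F_k\cap U$ survives $I_k$, or the pair would remain.

There are $X_0\in F_k$ and $Y_0\in U$ with $X_0\,\hat R(I_k)\,Y_0$. They cannot be equal, so $X_0<Y_0$. Choose $X\le X_0$ minimal in $F_k$, and $Y\ge Y_0$ maximal in $U$. Both lie in $F_k\cap U$, so both die. Thus two events occur:

- $X$ is minimal in $F_k$ and dies in $I_k$;
- a class other than $X$ witnesses that $I_k$ hurts $Z$.

For fixed $x,X,k$, these events use disjoint coins, and the second has probability at most $\eta$. The first implies that $x$ is not related to $X$ by $W_k\hat R(I_k)$. Since $W_{k+1}\subseteq W_k\hat R(I_k)\subseteq W_k$, it occurs for at most one $k$. Summing over $x,X,k$ gives $n^2\eta$. ∎

**Theorem 2.** Given a one-coloured instance and a rational $\varepsilon>0$, one can compute its value to within $\varepsilon$.

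*Proof.* Fix a rational $\eta\in(0,1)$, and let $p$ succeed with probability at least $\eta$. Success requires an open vertex at every step, so $\sum q_i^n\le\mu:=1/\eta$. We shorten $p$ to a computable length while losing at most $12n^4\eta$.

Split $p$ into fewer than $d$ initial steps followed by blocks. At a block boundary $i$, let $\Phi(i)$ be the expected size of $JR(p_{>i})$. This relation grows with $i$ for every outcome of the coins. Grouping blocks by the value of $\lfloor\Phi/\eta\rfloor$ at their left boundary therefore gives at most $m_0=\lfloor n^2/\eta\rfloor+1$ groups of consecutive blocks.

Call a block *quiet* if all its $q_i$ are at most $\delta=\eta/(2m_0n^3d)$. In every group with at least two quiet blocks, make the first and last of them noiseless, and let $I_k$ be the stretch between them. Under the natural coupling, some coin changes with probability at most $\eta/n^2$. So the success probability and each $\Phi(i)$ change by at most $\eta$.

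The program now has the form (4), with $m\le m_0$. The parts $P_k$ have total length at most $d(\mu\delta^{-n}+m_0+1)$.

At the two ends of $I_k$, the function $\Phi$ measures $\hat R(I_k)Z_k$ and $Z_k$, and its values differ by at most $3\eta$. Hence $I_k$ hurts $Z_k$ with probability at most $3\eta$. By Lemma 3, simplification changes the relation with probability at most $3n^2\eta$. Applied to suffixes, the lemma gives the same bound for $\Pr[Z_k\ne Z_k^-]$. So $I_k$ hurts $Z_k^-$ with probability at most $6n^2\eta$.

Now shorten each $I_k$ by Lemma 2 with $\theta=\eta/(nm_0)$. The survival indicators are independent, so the old and new ones can be coupled to agree with probability at least $1-\eta$. Together with the coins of the parts $P_k$, they determine the simplified relation and the events "$I_k$ hurts $Z_k^-$". In the new program these events have probability at most $7n^2\eta$. By Lemma 3 again, its true and simplified relations differ with probability at most $7n^4\eta$.

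The total loss is at most $(2+3n^2+7n^4)\eta\le12n^4\eta$, and the new length has a computable bound. The value is therefore within $12n^4\eta$ of the best success probability up to that length. The latter is the maximum of finitely many explicit polynomials on cubes, and can be approximated to any precision. ∎

## 4 Probabilistic Toset Programs

A toset criterion in [1] is a Boolean combination of comparisons, so it can select any set of feature vectors occurring in $G$. Toset programs are thus exactly our programs with probabilities in $\{0,1\}$. Numerical features rarely coincide, and when they never do, coins add nothing.

**Lemma 4 (Unique Colours).** All probabilities assigned to colours of single vertices can be rounded to 0 or 1 without lowering the success probability. If all colours are unique, the value is therefore 0 or 1 and is computable.

*Proof.* Each such probability governs one coin, so the success probability is affine in it. Round them one at a time. The deterministic problem is a finite search over vertex sets. ∎

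We now use the fact that $\mathcal B$ is fixed and $\mathcal A$ has only four noisy transitions. Let $\mathcal D$ be the minimal deterministic automaton of $\mathcal L^*$. Since $\#$ marks the end of each trial, its initial state is its only final state. Let $\mathcal U$ and $\mathcal U'$ each have one state and one loop for each letter of $\Gamma$. All transitions of these three automata are safe.

Take the disjoint union of $\mathcal A,\mathcal B,\mathcal D,\mathcal U,\mathcal U'$, and replace each transition $f:y\to z$ by a path $y\to f'\to f''\to z$. Colour the vertices as follows.

- If $f$ is noisy, then $f'$ is grey.
- In $\mathcal B,\mathcal U,\mathcal U'$, the colour of $f''$ is the label of $f$, and the remaining vertices are white.
- Each remaining vertex of $\mathcal A$ and $\mathcal D$ has a unique colour.

The component $\mathcal U'$ serves as an alarm. For every transition $f$ of $\mathcal A$ or $\mathcal D$ and every loop $o$ of $\mathcal U'$ with a different label, add the edge $f'\to o''$. Put
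$$T=\{s_{\mathcal A},s_{\mathcal D},s_{\mathcal U}\},\qquad S=T\cup\{s_{\mathcal B}\}.$$
The number of vertices without a unique colour is $4+20+9+9=42$. Six of them are grey.

**Theorem 3.** No algorithm distinguishes the following cases for instances in which all but 42 vertices have unique colours.

1. Programs using only the probabilities $0,\frac12,1$ succeed with probability arbitrarily close to 1.
2. Every program succeeds with probability below $255/256$.

For any $\varepsilon\in(0,\frac12)$, the bound $255/256$ can be replaced by $\varepsilon$ if 42 is replaced by $O(\log(1/\varepsilon))$.

*Proof.* Again the first case corresponds to positive $\mathcal P$. Round $t$ consists of steps $3t-2$, $3t-1$ and $3t$.

*Case 1.* Take $w$ from Lemma 1. In round $t$, open white and the letter colour $w_t$, and close the other letter colours. Give grey probability $\frac12$ if $w_t=\nu$, and 0 otherwise. Open all unique colours except those inside transitions not labelled $w_t$. The alarm is never entered, and the success probability is
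$$\mathcal A(w,\tfrac12)\bigl(1-\mathcal B(w,\tfrac12)\bigr)>(1-\theta)^2.$$

*Case 2.* Suppose $p$ succeeds with probability at least $1-\delta$, where $\delta=1/256$. By Lemma 4, assume that unique colours get only the probabilities 0 and 1. Since $s_{\mathcal D}\in T$, some walk in $\mathcal D$ is surely open and reads a word $w\in\mathcal L^*$, and $p$ has length $3|w|$. Put
$$e=1-\prod_t\prod_{\gamma\in\Gamma\setminus\{w_t\}}(1-p_{3t-1}(\gamma)),\qquad
\pi=\prod_t p_{3t-2}(\text{white})\,p_{3t-1}(w_t)\,p_{3t}(\text{white}).$$

With probability $e$, an alarm vertex of a letter colour other than $w_t$ opens at step $3t-1$ for some $t$. The walk in $\mathcal D$ then makes it occupied. Condition on the first such $t$.

The alarm stays occupied if its state vertex is open at step $3t$ and some loop can be traversed in every later round. The same event in $\mathcal U$ is necessary for success, so it has probability at least $1-\delta$. Hence $e(1-\delta)\le\delta$, and $e\le2\delta$. Moreover, $\mathcal U$ stays occupied only by reading $w$ or by using a wrong letter. So $1-\delta\le\pi+e$, and $1-\pi\le3\delta$.

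Call an outcome *obedient* if two conditions hold in every round $t$. All white vertices are open at steps $3t-2$ and $3t$, and a letter-coloured vertex is open at step $3t-1$ exactly when its colour is $w_t$. Each of the 36 vertices concerned violates this with probability at most $e+1-\pi\le5\delta$.

Consider a successful obedient outcome. A walk that reaches $s_{\mathcal A}$ at the end must read $w$. Otherwise, in some round $t$, it would occupy the alarm vertex of colour $w_t$, and the alarm would stay occupied. Thus, with the grey coins as noise, $\mathcal A$ accepts $w$. Also $\mathcal B$ does not, since $s_{\mathcal B}\notin T$.

These two events are independent. For $\rho_t=p_{3t-2}(\text{grey})$, Lemma 1 bounds their joint probability by
$$\mathcal A(w,\rho)(1-\mathcal B(w,\rho))\le\mathcal B(w,\rho)(1-\mathcal B(w,\rho))\le\tfrac14 .$$
Therefore $1-\delta\le180\delta+\frac14$, which is false.

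For the last statement, take $\lceil256\ln(1/\varepsilon)\rceil$ disjoint copies of the instance with disjoint colour sets. Their success probabilities multiply. ∎

## 5 Conclusion

We have examined the probabilistic extension of graph-walking programs proposed in [1]. Programs can still be searched in order of length, since each length gives a polynomial optimisation problem. However, no algorithm can in general decide when to stop, or estimate the success probability that further search would reach.

The main observation is that logarithms of failure probabilities behave like capacities. Comparing two cuts then charges a program for every deviation from a prescribed linear recurrence. Two colours suffice to enforce this comparison, as does a constant number of vertices with repeated features. With one colour, or with no repeated features, the value is computable.

We have not tried to minimise the constant 42. It remains open whether the value is computable when no feature vector is shared by more than two vertices.
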